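# Sharp iteration thresholds for conjugate gradient posteriors in Gaussian process regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conjugate gradient (CG) iterations give a tractable substitute for the posterior in Gaussian process regression. For smoothness $\alpha$ in dimension $d$, Stankewitz and Szabó proved that it contracts at the minimax rate after $N\log n$ iterations, where $N\asymp n^{d/(2\alpha+d)}$. They assume simple, convex prior eigenvalues and a moment bound on the eigenfunctions.

We determine how far the factor $\log n$ can be reduced without such assumptions. For every prior whose reproducing kernel Hilbert space is a Sobolev space with $\alpha>1$, order $N\log n/\log\log n$ iterations suffice, and this cannot be improved. For the standard wavelet prior we prove matching upper and lower bounds on the contraction rate. The minimax threshold is $N\sqrt{\log n}$ under uniform design, $N\log n/\log\log n$ if the design density is nonconstant but has a flat part, and $N$ if its values are diffusely distributed. The proofs rest on a polynomial lower bound for the eigenvalue gaps of random kernel matrices, which needs no population gaps.

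## 1 Introduction

In Gaussian process (GP) regression with random design, the observations are

$$Y_i=f_0(X_i)+\varepsilon_i,\qquad i=1,\dots,n,\tag{1.1}$$

where the $X_i\in[0,1]^d$ are i.i.d. with law $G$ and the errors are i.i.d. $N(0,\sigma^2)$, independent of the design. The regression function is given a centered Gaussian prior with kernel $k$. Computing the posterior requires the inverse of $K_\sigma=K+\sigma^2I$, where $K=(k(X_i,X_j))_{i,j\le n}$, and this is too expensive for large $n$.

Wenger et al. [Wen+22] replace the inverse by a low rank matrix assembled from $m$ CG directions. The resulting process $\Psi_m$ accounts for the unfinished computation in its covariance. If exact eigenvectors of $K$ were used as directions, order $N\asymp n^{d/(2\alpha+d)}$ of them would give the minimax rate for $\alpha$-smooth functions [NSZ22]. Stankewitz and Szabó [SS24] obtained this rate for CG with $N\log n$ iterations. They remark that the logarithm can be lowered, and their simulations use a factor two.

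Their proof passes gaps between population eigenvalues on to $K$. It therefore excludes the standard wavelet prior, whose eigenvalues under uniform design are constant on each resolution level. With this application in mind, Stankewitz and Wahl [SW26, Section 3.2] derived eigenvalue perturbation bounds for truncated wavelet priors. Concentration alone cannot settle the behaviour of CG, however. A Krylov space sees only one direction of a multiple eigenspace, so one must also know that the empirical eigenvalues stay apart.

The effect of close eigenvalues on Krylov methods is a classical subject [Saa80, AL86, SV87]. For rank $J$ approximation to constant relative accuracy, Meyer, Musco and Musco [MMM24] show that $O(J\log(1/\mathrm{gap})+\log n)$ steps suffice; see [Che+25] for block versions. They create polynomial gaps by adding a random perturbation to the matrix, which gives $O(J\log n)$ steps. Query lower bounds such as [SAR18] concern specially chosen matrix ensembles and do not apply to a given regression model.

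We show that the worst case factor over Sobolev priors is exactly $\log n/\log\log n$. For one fixed wavelet prior, the factor is $1$, $\sqrt{\log n}$ or $\log n/\log\log n$, depending on the design density. To our knowledge, these are the first lower bounds showing that the CG posterior under random design can need more than any constant multiple of $N$ iterations. Both directions use the fact, proved here, that sampling alone separates the leading eigenvalues of $K$ by a power of $n$. Gap bounds of this kind are known for matrices with independent entries [NTV17], whereas $K$ depends on only $nd$ random coordinates.

Section 2 describes the CG posterior and Section 3 fixes the frequentist setting. The main results are in Section 4, followed by examples in Section 5. Section 6 presents the ingredients of the proofs. Appendices A, B and C prove the main results, the auxiliary results and the example, respectively.

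**Notation.** The constants $c,C>0$ do not depend on $n$ and may vary between occurrences. The symbols $\lesssim,\gtrsim,\asymp$ hide such constants, and inequalities are asserted for large $n$. We write $\|\cdot\|_G$ and $\|\cdot\|_2$ for the $L^2$-norms under $G$ and Lebesgue measure, and $\|h\|_n^2=n^{-1}\sum_i|h(X_i)|^2$. Throughout,

$$t=\alpha+d/2,\qquad s=2t/d,\qquad N=\lceil n^{1/s}\rceil,\qquad L=\log n .$$

## 2 Approximate posteriors from conjugate gradients

The first $m$ CG directions for the system with matrix $K_\sigma$ and right-hand side $Y$, started at zero, span

$$\mathcal K_m=\operatorname{span}\{Y,KY,\dots,K^{m-1}Y\}.$$

Let the columns of $U_m$ be a basis of this space, and put $C_m=U_m(U_m^\top K_\sigma U_m)^{-1}U_m^\top$. The CG posterior $\Psi_m$ of [Wen+22] is the GP with mean and covariance

$$\hat f_m(x)=k(X,x)^\top C_mY,\qquad k_m(x,x')=k(x,x')-k(X,x)^\top C_mk(X,x').\tag{2.1}$$

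It coincides with the Lanczos posterior started at $Y/\|Y\|$ [SS24, Corollary 6.3]. As in that paper, arithmetic is exact.

Let $(\hat\lambda_j,\hat u_j)_{j\le n}$ be the orthonormal eigenpairs of $A=K/n$, in decreasing order. Set $v=K_\sigma^{1/2}Y$, and let $Q_m$ be the orthogonal projection onto

$$\mathcal V_m=K_\sigma^{1/2}\mathcal K_m=\{p(A)v:\deg p<m\}.$$

Then $C_m=K_\sigma^{-1/2}Q_mK_\sigma^{-1/2}$. With $D=n^{-1/2}KK_\sigma^{-1/2}$, the normalized covariance at the design points is

$$\frac1n(K-KC_mK)=\frac{\sigma^2}{n}KK_\sigma^{-1}+D(I-Q_m)D.\tag{2.2}$$

The first term belongs to the exact posterior. The second records the directions that CG has not yet explored.

## 3 Approximate posterior contraction

We fix $\sigma^2>0$ and $f_0$ in the Sobolev space $H^\alpha([0,1]^d)$. The minimax rate for this smoothness is $n^{-\alpha/(2\alpha+d)}\asymp N^{-\alpha/d}$. Two assumptions are in force throughout.

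- **(A1) (Des):** $G$ has a density $g$ on $[0,1]^d$ that is bounded above and away from zero.
- **(A2) (Sob):** $\alpha>1$, and the reproducing kernel Hilbert space $\mathbb H$ of $k$ is $H^t([0,1]^d)$ with an equivalent norm.

Define operators $\Sigma,\hat\Sigma$ on $\mathbb H$ by $\langle h,\Sigma h\rangle_{\mathbb H}=\|h\|_G^2$ and $\langle h,\hat\Sigma h\rangle_{\mathbb H}=\|h\|_n^2$. The nonzero eigenvalues of $\hat\Sigma$ are those of $A$. The eigenvalues $\lambda_j$ of $\Sigma$ are those of the prior covariance on $L^2(G)$. They are the squared approximation numbers of the Sobolev embedding, so $\lambda_j\asymp j^{-s}$ [ET96, Section 3.3].

The Hellinger distance in model (1.1) satisfies

$$d_H^2(f,f')=2\int\big(1-e^{-(f-f')^2/(8\sigma^2)}\big)\,dG\le\frac{\|f-f'\|_G^2}{4\sigma^2}.$$

We prove upper bounds in the stronger metric and lower bounds in the weaker one. For a deterministic sequence $m=m_n$, we say that $\Psi_m$ *contracts at rate* $r_n$ if

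$$\Psi_m\{f:\|f-f_0\|_G\ge M_nr_n\}\to0\tag{3.1}$$

in probability for every $M_n\to\infty$. The rate is *exact* if also, for some $c>0$,

$$\sup_{f_*\in L^2(G)}\Psi_m\{f:d_H(f,f_*)\le cr_n\}\to0\tag{3.2}$$

in probability. Since (3.2) is uniform in the center, no change of the posterior mean can improve an exact rate.

## 4 Main results

The first theorem makes no assumption on eigenvalue gaps or eigenfunctions.

**Theorem 4.1 (Contraction for Sobolev priors).** *Under (Des) and (Sob), let $m\gtrsim N$. Then $\Psi_m$ contracts at rate*

$$\Big(N\wedge\frac{m\log\log n}{\log n}\Big)^{-\alpha/d}.$$

*In particular, $m\gtrsim N\log n/\log\log n$ iterations give the minimax rate.*

For the lower bounds, we use an orthonormal basis $(\psi_{\ell k})_{\ell\ge0,\,k\le n_\ell}$ of $L^2([0,1]^d)$ with the following properties.

- **(A3) (Wav):** The sum $\sum_{\ell,k}2^{2t\ell}\langle h,\psi_{\ell k}\rangle^2$ characterizes $H^t([0,1]^d)$ and is equivalent to its squared norm. For large $\ell$, level $\ell$ consists of $2^d-1$ functions for each dyadic cube of side $2^{-\ell}$. Each is bounded by $C2^{\ell d/2}$ and supported within distance $C2^{-\ell}$ of the center $\zeta_{\ell k}$ of its cube.

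Sufficiently regular boundary corrected tensor wavelets have these properties [CDV93], [GN16, Section 4.3]. On the finitely many coarse levels, the points $\zeta_{\ell k}$ are arbitrary. The standard wavelet prior is

$$F=\sum_{\ell,k}\sqrt{a_\ell}\,Z_{\ell k}\psi_{\ell k},\qquad a_\ell=2^{-2t\ell},\qquad Z_{\ell k}\sim N(0,1)\text{ i.i.d.}\tag{4.1}$$

For $\alpha>1$ it satisfies (Sob). We distinguish three kinds of Lipschitz design densities.

| Design | Condition on $g$ | $\omega_n$ |
|---|---|---|
| Diffuse | for some $a>0$, $G\{y\le g\le y+\epsilon\}\le C\epsilon^a$ for all $y$ and $\epsilon>0$ | $1$ |
| Uniform | $g\equiv1$ | $\sqrt{\log n}$ |
| Plateau | $g$ is nonconstant and $G\{g=g_0\}>0$ for some $g_0$ | $\log n/\log\log n$ |

**Theorem 4.2 (Exact rates for the wavelet prior).** *Consider the prior (4.1) with $\alpha>1$ under (Des) and (Wav). Let $g$ be Lipschitz and of one of the three kinds above. For every sequence $m\gtrsim N$, the exact contraction rate of $\Psi_m$ is*

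$$\big(N\wedge(m/\omega_n)\big)^{-\alpha/d}.$$

**Corollary 4.3 (Sharp thresholds).** *For the prior and designs of Theorem 4.2, $\Psi_m$ contracts at the minimax rate if $m\gtrsim N\omega_n$. If $m=o(N\omega_n)$, there is a sequence $M_n\to\infty$ such that*

$$\Psi_m\{f:d_H(f,f_0)\le M_nn^{-\alpha/(2\alpha+d)}\}\to0$$

*in probability. In particular, the factor $\log n/\log\log n$ in Theorem 4.1 is optimal.*

**Remark 4.4 (Source of the loss).** The proof shows that the CG mean is already rate optimal for $m\gtrsim N$. The loss comes entirely from the covariance, and it occurs for every $f_0$, including $f_0=0$. A lag of the covariance behind the mean was observed numerically in [HAC24]. Our lower bounds use $Y$ only through (6.5) below, so they also hold for Lanczos started at an independent Gaussian vector.

**Remark 4.5 (Scope).** We treat unscaled priors whose smoothness matches that of $f_0$. The corresponding case of [SS24, Corollary 5.1] requires $\alpha>d/2$. Our condition $\alpha>1$ is weaker for $d\ge3$, the same for $d=2$, and stronger for $d=1$. We do not know the thresholds for $\alpha\le1$. The table also does not exhaust the Lipschitz densities.

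## 5 Examples

### 5.1 Designs close to uniform

Let $\chi\ne0$ be smooth, supported in $[0,1/2]$ and of integral zero. For small $\epsilon>0$, the densities

$$1+\epsilon(x_1-\tfrac12),\qquad 1,\qquad 1+\epsilon\chi(x_1)$$

are diffuse, uniform and of plateau type, respectively. Arbitrarily small smooth perturbations of the uniform design can therefore lower or raise the order of the threshold. If $m$ is any fixed multiple of $N$, the last two designs miss the minimax rate by the factors $(\log n)^{\alpha/(2d)}$ and $(\log n/\log\log n)^{\alpha/d}$.

### 5.2 Simple eigenvalues and bounded eigenfunctions

The worst case does not rely on exact multiplicities, unbounded eigenfunctions or a nonuniform design.

**Corollary 5.1 (A series prior attaining the worst case).** *Let $G$ be uniform and $\alpha>1$. There is a Gaussian series prior satisfying (Sob), with uniformly bounded eigenfunctions and simple eigenvalues $\lambda_j\asymp j^{-1-2\alpha/d}$, for which the conclusions of Theorem 4.2 and Corollary 4.3 hold with $\omega_n=\log n/\log\log n$.*

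This prior meets all the spectral assumptions of [SS24, Theorem 4.2] except convexity of the eigenvalue sequence. We comment on the role of convexity after Lemma 6.5.

## 6 Technical analysis

### 6.1 The spectrum of the kernel matrix

Fix $\kappa>0$ so small that

$$\kappa<2(\alpha-1)/d,\qquad (1+\kappa)/s+2\kappa<1.\tag{6.1}$$

Set

$$\tau=n^{-1-\kappa},\qquad\bar N=\lceil\tau^{-1/s}\rceil,\qquad y_n=n^{-1-\kappa/2},\qquad w=n^{-b},\quad b=\tfrac12\min\{\kappa,(2ds)^{-1}\}.$$

Thus $\bar N$ exceeds $N$ by a power of $n$. The first lemma is a standard concentration estimate.

**Lemma 6.1 (Norm comparison).** *With probability tending to one,*

$$\big|\|h\|_n^2-\|h\|_G^2\big|\le n^{-\kappa}\big(\|h\|_G^2+\tau\|h\|_{\mathbb H}^2\big)\qquad\text{for all }h\in\mathbb H.\tag{6.2}$$

By the min-max principle, (6.2) gives $|\hat\lambda_j-\lambda_j|\le n^{-\kappa}(\lambda_j+\tau)$ for all $j$. Hence

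$$|\hat\lambda_j/\lambda_j-1|\le Cn^{-\kappa}=o(w),\qquad j\le2\bar N,\tag{6.3}$$

and all eigenvalues of size at least $y_n$ have index $o(\bar N)$.

**Theorem 6.2 (Polynomial eigenvalue gaps).** *Under (Des) and (Sob), there is $\Gamma=\Gamma(\alpha)<\infty$ such that, with probability tending to one,*

$$\hat\lambda_j-\hat\lambda_{j+1}\ge n^{-\Gamma}\qquad\text{for all }j\le\bar N.\tag{6.4}$$

Suppose that two eigenvalues coincide and have orthogonal eigenfunctions $h_1,h_2$ of equal norm. Moving $X_i$ splits them to first order unless the gradient of $(h_1+\mathrm ih_2)^2$ vanishes at $X_i$. If it vanished at every design point, $h_1+\mathrm ih_2$ would be almost constant, contradicting orthogonality. Appendix B makes this argument quantitative. It is in the spirit of generic simplicity proofs for differential operators [Uhl76].

We also need bounds on the starting vector. Given $X$, each $\langle Y,\hat u_j\rangle$ is Gaussian with variance $\sigma^2$. Moreover, $\sigma^2I\le K_\sigma\le CnI$ and $\|Y\|^2=O_P(n)$. A union bound shows that, with probability tending to one,

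$$\min_{j\le n}|\langle v,\hat u_j\rangle|\ge n^{-2},\qquad\|v\|\le n^2.\tag{6.5}$$

Let $\Omega_n$ be the event on which (6.2), (6.4) and (6.5) hold.

For the wavelet prior, the spectrum is described by the *model values* $a_\ell g(\zeta_{\ell k})$. Let $\hat n(I)$ and $n^\circ(I)$ count the empirical eigenvalues and the model values in an interval $I$, with multiplicity.

**Lemma 6.3 (Wavelet spectrum).** *Consider (4.1) with Lipschitz $g$. On $\Omega_n$, for every $I=[y,y']$ with $y\ge y_n$, and $I^+=[(1-w)y,(1+w)y']$,*

$$\hat n(I)\le n^\circ(I^+)+C\sqrt N,\qquad n^\circ(I)\le\hat n(I^+)+C\sqrt N.$$

### 6.2 Contraction via the posterior covariance

Let $\nu_1\ge\nu_2\ge\dots$ be the eigenvalues of the covariance of $\Psi_m$ on $L^2(G)$.

**Proposition 6.4 (Reduction to the Krylov space).** *Let $J=J_n\to\infty$ with $J\le N$.*

*(a) If $m\gtrsim N$ and $\max_{j\le J}\|(I-Q_m)\hat u_j\|\le1/n$ on $\Omega_n$, then (3.1) holds with $r_n=J^{-\alpha/d}$.*

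*(b) If $\nu_J\gtrsim J^{-s}$ on $\Omega_n$, then (3.2) holds with $r_n=J^{-\alpha/d}$.*

*(c) On $\Omega_n$, we have $\nu_J\gtrsim J^{-s}$ if $J=N$, if $J\ge m$, or if $\operatorname{span}\{\hat u_j:j\le CJ\}$ contains a $J$-dimensional subspace on which $\|Q_mu\|\le\|u\|/2$.*

### 6.3 Analysis of the Krylov space

The upper bounds use deflation polynomials, as in [Saa80]. The cost of isolating $\hat\lambda_j$ is measured by

$$E_j=\sum_{i\ne j}\log^+\frac{\hat\lambda_i}{|\hat\lambda_i-\hat\lambda_j|}.$$

Logarithmic sums of this type also underlie the potential theoretic analysis in [Kui00].

**Lemma 6.5 (Resolved eigenvectors).** *On $\Omega_n$, let $j\le M\le\bar N$. Then $E_j\le CjL$. If a polynomial $q$ satisfies*

$$q(\hat\lambda_j)=1,\qquad\max_{i>M}|q(\hat\lambda_i)|\le n^{-5}e^{-E_j},$$

*then $\|(I-Q_m)\hat u_j\|\le1/n$ for all $m\ge M+\deg q$.*

*Proof.* Only indices with $\hat\lambda_i>\hat\lambda_j/2$ contribute to $E_j$. There are at most $Cj$ of them, and each contributes at most $CL$ by (6.4). Next, consider

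$$p(z)=q(z)\prod_{i\le M,\,i\ne j}\frac{\hat\lambda_i-z}{\hat\lambda_i-\hat\lambda_j}.$$

It has degree less than $m$, equals one at $\hat\lambda_j$, and vanishes at the other $\hat\lambda_i$ with $i\le M$. On $[0,\hat\lambda_{M+1}]$ the product is at most $e^{E_j}$ in modulus. By (6.5), $\|\hat u_j-p(A)v/\langle v,\hat u_j\rangle\|\le n^{-5}n^2n^2$. ∎

When the relative gaps are at least of order $1/j$, as under the assumptions of [SS24], Stirling's formula gives $E_j=O(j)$. An unbounded factor in the iteration number thus requires clustering. The next lemma shows when a cluster cannot be resolved.

**Lemma 6.6 (Unresolved clusters).** *There is a constant $C_*$ such that the following holds on $\Omega_n$. Let $0<y\le1/2$ and $R\ge2$, and let $J,H,r$ be positive integers with $rH\ge m$. Assume that:*

1. *at least $2J$ eigenvalues of $A$ lie in $[(1-3w)y,(1+3w)y]$;*
2. *there are $H$ groups of $r$ eigenvalues each in $[y_n,y/2]$, with members of different groups at least $y/R$ apart;*
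3. *$JL\ge C_*r(L+H\log R)$.*

*Then the span of the eigenvectors in 1 contains a $J$-dimensional subspace on which $\|Q_mu\|\le\|u\|/2$.*

*Proof.* Let $T$ be the set of the $rH$ eigenvalues in 2. They are $n^{-\Gamma}$-separated by (6.4). On $[0,2y]$, each Lagrange basis polynomial for $T$ is therefore bounded by

$$\Lambda=n^{\Gamma r}(2R)^{rH}.$$

The first factor accounts for nodes in the same group and the second for all other nodes. Since $\log(6w)\le-bL/2$, condition 3 with $C_*=2(\Gamma+7)/b$ gives $(6w)^J\Lambda\le n^{-7}$.

Let $\mathcal V'\subset\mathcal V_m$ consist of the vectors $p(A)v$ with $\deg p<m$ and $p(z)=(z-y)^Jq(z)$ for a polynomial $q$. Its codimension in $\mathcal V_m$ is at most $J$. Interpolation of $q$ on $T$ is exact, because $\deg q<rH$. For an eigenvalue $z$ in 1, this yields

$$|p(z)|\le(3wy)^J\Lambda\sum_{z'\in T}|q(z')|\le(6w)^J\Lambda\sum_{z'\in T}|p(z')|\le n^{-4}\|p(A)v\|,$$

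where the last step uses $|T|\le n$ and (6.5). Let $P$ project onto the span of the eigenvectors in 1. Since $\|v\|\le n^2$, we get $\|Pu'\|\le n^{-2}\|u'\|$ for all $u'\in\mathcal V'$.

The vectors $u\in\operatorname{ran}P$ orthogonal to $\mathcal V_m\ominus\mathcal V'$ form a space of dimension at least $J$. For these vectors $Q_mu\in\mathcal V'$, so

$$\|Q_mu\|^2=\langle u,PQ_mu\rangle\le n^{-2}\|u\|\,\|Q_mu\|.\qquad∎$$

The two lemmas explain the thresholds. To resolve a cluster of $J$ eigenvalues, a polynomial must damp the lower spectrum by $e^{-CJL}$. Under uniform design, each lower level is itself a cluster and can be damped with $O(J)$ roots. Treating $H$ levels in this way and the rest with a monomial takes degree of order $J(H+L/H)$, which is smallest at $H\asymp\sqrt L$. Under a plateau design, the lower levels also fill intervals, so this shortcut is unavailable.

## Appendix A. Proofs of main results

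We work on $\Omega_n$ throughout.

**Proof of Theorem 4.1** (Contraction for Sobolev priors). Let $J=\lfloor c_1(N\wedge(m\log L/L))\rfloor$ with $c_1\le1$, and let $M=J\lceil\sqrt L\rceil$. By (6.3),

$$\hat\lambda_{M+1}/\hat\lambda_J\le CL^{-s/2}\le L^{-1/2}.$$

For $j\le J$ we have $E_j\le CJL$. Lemma 6.5 therefore applies to $q(z)=(z/\hat\lambda_j)^r$ with $r=\lceil C'JL/\log L\rceil$ and $C'$ large. If $c_1$ is small, then $M+r\le m$. Proposition 6.4(a) gives the claim. ∎

**Proof of Theorem 4.2** (Exact rates for the wavelet prior). Note that $a_\ell/a_{\ell+1}=2^{2t}>8$, and that $2^{-\ell}=o(w)$ whenever $2^{\ell d}\gtrsim\sqrt N$. The upper bound for plateau designs is Theorem 4.1.

**Step 1: Upper bound for uniform design.** The $\lambda_j$ are now the numbers $a_\ell$, each repeated $n_\ell$ times. This assigns a level to each index. By (6.3), $|\hat\lambda_j/a_\ell-1|\le w$ if $j\le2\bar N$ has level $\ell$.

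Choose the largest $\ell$ for which the number $J$ of indices of level at most $\ell$ satisfies $J\le c_1(N\wedge(m/\sqrt L))$. Put $H=\lceil\sqrt L\rceil$. The levels up to $\ell+H+1$ contain at most $CN2^{dH}=o(\bar N)$ indices. For $j\le J$ and an integer $r$, define

$$q(z)=\Big(\frac z{\hat\lambda_j}\Big)^{rH}\prod_{h=1}^H\Big(\frac{z-a_{\ell+h}}{\hat\lambda_j-a_{\ell+h}}\Big)^r.$$

Let $z=\hat\lambda_i$ with $i>J$. Then $z\le2a_{\ell+1}$ and $\hat\lambda_j\ge7a_{\ell+1}$, so every fraction has modulus at most one. If $i$ has level $\ell+h$ with $h\le H$, the $h$-th fraction in the product has modulus at most $w$. If $i$ has a higher level, then $z/\hat\lambda_j\le2^{-H}$. Thus

$$\max_{i>J}|q(\hat\lambda_i)|\le\max\{w^r,2^{-rH^2}\}\le e^{-crL}.$$

Take $r=C'J$ with a large integer $C'$. Then Lemma 6.5 applies with $M=J$, and $M+\deg q=J+2rH\le m$ for small $c_1$. Proposition 6.4(a) gives the upper bound.

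**Step 2: Upper bound for diffuse designs.** Let $J=\lfloor c_1(N\wedge m)\rfloor\asymp N$. We claim that $E_j\le CJ$ for $j\le J$, with $C$ independent of $c_1$. For $j\le J/L$, this follows from Lemma 6.5.

Let $J/L<j\le J$ and $0<\epsilon\le1/2$. The model values within relative distance $\epsilon+2w$ of $\hat\lambda_j$ come from a bounded number of levels, all with $2^{\ell d}\asymp j$. As $g$ is Lipschitz, their dyadic cubes are contained in $\{|g-\hat\lambda_j/a_\ell|\le C(\epsilon+w)\}$. The diffuseness condition and Lemma 6.3 give

$$\#\{i:|\hat\lambda_i-\hat\lambda_j|\le\epsilon\hat\lambda_j\}\le Cj(\epsilon+w)^a+C\sqrt N.$$

At most $Cj$ terms of $E_j$ are nonzero, and those with $|\hat\lambda_i-\hat\lambda_j|>\hat\lambda_j/2$ are at most $\log3$. Integrating the count for the other terms, and using (6.4) to truncate the integral, we find

$$E_j\le Cj+C\int_{\log2}^{CL}\big(j(e^{-u}+w)^a+\sqrt N\big)\,du\le Cj.$$

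This proves the claim.

Choose an integer $C_0$ such that $M=C_0J$ satisfies $\hat\lambda_{M+1}\le\hat\lambda_J/2$. Lemma 6.5 applies with $q(z)=(z/\hat\lambda_j)^r$ and $r=\lceil C'(J+L)\rceil$. For small $c_1$ we have $M+r\le m$, and Proposition 6.4(a) gives the minimax rate.

**Step 3: Reduction of the lower bounds.** Parts (b) and (c) of Proposition 6.4 with $J=N$ give (3.2) at the minimax rate for every $m$. This settles the diffuse case. In the other two cases, put

$$J=N\wedge\lceil C_1m/\omega_n\rceil$$

with a large constant $C_1$. It remains to consider those $n$ for which $J<N$. For these, $N\lesssim m\le NL$. We verify the conditions of Lemma 6.6 for some $y\asymp J^{-s}$. The eigenvalues near $y$ have index at most $CJ$, so Proposition 6.4(b,c) then gives (3.2) at rate $J^{-\alpha/d}$, as required.

**Step 4: Lower bound for uniform design.** Let $\ell$ be the first level with $n_\ell\ge2J$, and set $y=a_\ell\asymp J^{-s}$. Condition 1 holds by (6.3).

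Put $H=\lceil\sqrt L\rceil$ and $r=\lceil m/H\rceil\le J$. Select $r$ eigenvalues from each of the levels $\ell+1,\dots,\ell+H$. They lie in $[y_n,y/2]$, because $y\gtrsim1/n$ and $2^{2tH}=n^{o(1)}$. Different groups are at least $a_{\ell+H}$ apart, so condition 2 holds with $R=2^{2tH}$. Finally,

$$r(L+H\log R)\le Cm\sqrt L,\qquad JL\ge C_1m\sqrt L,$$

with $C$ independent of $C_1$. Condition 3 follows for large $C_1$.

**Step 5: Lower bound for plateau designs.** At least $c2^{\ell d}$ dyadic cubes of level $\ell$ meet $\{g=g_0\}$. At their centers, $|g-g_0|\le C2^{-\ell}$. Choose the first level with $c2^{\ell d}\ge3J$, and set $y=a_\ell g_0\asymp J^{-s}$. At least $3J$ model values lie in $[(1-w)y,(1+w)y]$. Since $\sqrt N=o(J)$, Lemma 6.3 gives condition 1.

As $g$ is continuous and nonconstant, there are $0<g_1<g_2$ and two congruent balls in $[0,1]^d$ on which $g<g_1$ and $g>g_2$, respectively. Consider the parallel segments joining corresponding points of the balls. On each segment, the preimage under $g$ of an interval $I\subset[g_1,g_2]$ has length at least $|I|/\operatorname{Lip}(g)$. By Fubini's theorem,

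$$\operatorname{Leb}\{g\in I\}\ge c|I|.\tag{A.1}$$

Put $H=\lceil L\rceil$ and $r=\lceil m/H\rceil$. Let $\ell'$ be the first level with $2^{\ell'd}\ge C_2m$. Divide $[g_1,g_2]$ into $2H$ equal intervals and keep every second one, say $I_1,\dots,I_H$. Apply (A.1) to the middle third of $I_h$. Since $2^{-\ell'}=o(1/H)$, every dyadic cube of level $\ell'$ that meets its preimage has $g\in I_h$ at its center. Hence

$$n^\circ(a_{\ell'}I_h)\ge cC_2m/H.$$

For large $C_2$, Lemma 6.3 provides $r$ empirical eigenvalues in each $(a_{\ell'}I_h)^+$.

These intervals are at least $ca_{\ell'}/H$ apart, since $w=o(1/H)$. Moreover,

$$y/a_{\ell'}\asymp(m/J)^s\asymp(L/\log L)^s.$$

They therefore lie in $[y_n,y/2]$, and condition 2 holds with $R=L^{s+2}$. Now

$$r(L+H\log R)\le Cm\log L,\qquad JL\ge C_1m\log L,$$

again with $C$ independent of $C_1$. Condition 3 follows for large $C_1$. ∎

**Proof of Corollary 4.3** (Sharp thresholds). Sufficiency is part of Theorem 4.2. Suppose $m=o(N\omega_n)$. In the diffuse case, apply Proposition 6.4(b,c) with $J=m\vee\lceil\sqrt N\rceil=o(N)$.

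In the other cases, apply Steps 3–5 above to $m'=m\vee N=o(N\omega_n)$. They produce the subspace required in Proposition 6.4(c), with $J=o(N)$. It also serves for $m$, because $\|Q_mu\|\le\|Q_{m'}u\|$.

In all cases, (3.2) holds at rate $J^{-\alpha/d}$. Take $M_n=c(N/J)^{\alpha/d}$ with $c$ small. ∎

## Appendix B. Auxiliary results

**Proof of Lemma 6.1** (Norm comparison). Rescale the Sobolev embedding to a cube of side $\tau^{1/(2t)}$ containing $x$. This gives

$$h(x)^2\le C\tau^{-1/s}\big(\|h\|_G^2+\tau\|h\|_{\mathbb H}^2\big).$$

The vectors $\xi_i=(\Sigma+\tau)^{-1/2}k(\cdot,X_i)$ thus satisfy $\|\xi_i\|_{\mathbb H}^2\le B_0:=C\tau^{-1/s}$ and $\|\mathbb E\,\xi_i\otimes\xi_i\|\le1$. For i.i.d. vectors with these two properties, [RV07, Theorem 3.1] states that

$$\mathbb E\Big\|\frac1n\sum_i\xi_i\otimes\xi_i-\mathbb E\,\xi_1\otimes\xi_1\Big\|\le C\sqrt{\frac{B_0\log n}{n}}$$

whenever the right side is less than one. The constant does not depend on the dimension, so the bound extends to $\mathbb H$ by finite dimensional projection. By (6.1), the right side is $o(n^{-\kappa})$. Markov's inequality gives (6.2). ∎

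The proof of Theorem 6.2 needs two lemmas. The first adapts the local polynomial argument for functions with scattered zeros [NWW05]. Note that (6.2) extends to complex-valued functions by adding the inequalities for the real and imaginary parts.

**Lemma B.1 (A design point with nonzero derivative).** *Fix $C_0>0$. With probability tending to one, every $h\in\mathbb H+\mathrm i\mathbb H$ with*

$$\|h\|_{\mathbb H}^2\le C_0/\tau,\qquad\big|\|h\|_n^2-2\big|\le1/n,\qquad\Big|\frac1n\sum_ih(X_i)^2\Big|\le1/n$$

*satisfies $\max_i|h(X_i)|\,|\nabla h(X_i)|>n^{-2}$.*

*Proof.* **Step 1: The unit cube.** By compactness, there is $c_0>0$ such that every nonzero complex polynomial $P$ of degree less than $t$ satisfies $\operatorname{Leb}\{|P|\le c_0\|P\|_\infty\}<1/2$ on $[0,1]^d$. Also $\|\nabla P\|_\infty\le C\|P\|_\infty$. Divide the cube into $M_0^d$ equal cells, where $M_0$ is large and fixed. It follows that

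$$\|P\|_\infty\le(2/c_0)\max_\Xi|P|\tag{B.1}$$

for every finite set $\Xi$ that meets at least half of the cells.

Let $|\cdot|_{H^t}$ be the Sobolev seminorm, in Slobodeckij form for noninteger $t$. Since $\alpha>1$, the space $H^t$ embeds in $C^1$. The Bramble–Hilbert lemma [DS80] therefore gives $P$ of degree less than $t$ with $\|h-P\|_{C^1}\le C|h|_{H^t}$.

Suppose each cell contains a point at which $|h|\le\eta$ or $|\nabla h|\le\eta$. One of the alternatives occurs in at least half of the cells. Applying (B.1) to $P$ in the first case, and to the components of $\nabla P$ in the second, gives

$$\|\nabla h\|_\infty\le C(|h|_{H^t}+\eta).\tag{B.2}$$

**Step 2: Rescaling.** Partition $[0,1]^d$ into cubes of side $\rho\asymp(L^2/n)^{1/d}$, and divide each into $M_0^d$ cells. With probability at least $1-Cne^{-cL^2}$, every cell contains a design point. Work on this event and on (6.2).

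If the conclusion fails, then $|h|\le1/n$ or $|\nabla h|\le1/n$ at every design point. Rescale (B.2) to each cube, square and sum. This gives

$$\|\nabla h\|_2\le C\big(\rho^{t-1}\|h\|_{\mathbb H}+(n\rho)^{-1}\big)=o(1),$$

because (6.1) implies $(t-1)/d>(1+\kappa)/2$. By Poincaré's inequality, $\|h-z\|_G=o(1)$ for some constant $z\in\mathbb C$. Applying (6.2) to $h$ gives $|z|=O(1)$, and applying it to $h-z$ gives $\|h-z\|_n=o(1)$. These estimates are uniform in $h$. The two empirical conditions now force both $|z|^2=2+o(1)$ and $z^2=o(1)$, a contradiction. ∎

**Lemma B.2 (Small gaps along a matrix path).** *Let $B(x)$ be real symmetric and analytic in a neighbourhood of $[0,1]$, with eigenvalues $\beta_1\ge\dots\ge\beta_n$. Assume that $B'$ and $B''$ have trace norm at most $M$ on $[0,1]$. Fix $j<n$ and $\epsilon,\eta>0$. Let $\mathcal E$ be the set of $x\in[0,1]$ at which $\beta_j-\beta_{j+1}\le\epsilon$ and some orthonormal eigenvectors $u,\tilde u$ for $\beta_j,\beta_{j+1}$ satisfy*

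$$\big|(u+\mathrm i\tilde u)^\top B'(u+\mathrm i\tilde u)\big|\ge\eta.$$

*Then $\operatorname{Leb}(\mathcal E)\le120M\epsilon/\eta^2$.*

Here the transpose is taken without complex conjugation.

*Proof.* The sum $F_l=\beta_1+\dots+\beta_l$ is the maximum of $\operatorname{tr}(PB)$ over orthogonal projections $P$ of rank $l$. Hence $F_l$ is $M$-Lipschitz and $F_l+Mx^2/2$ is convex. Consequently $F_l''+M\ge0$ almost everywhere, $\int_0^1(F_l''+M)\le3M$, and $F_l'$ has total variation at most $4M$.

Put $\Delta=\beta_j-\beta_{j+1}=2F_j-F_{j-1}-F_{j+1}$, with $F_0=0$. Then $|\Delta'|\le4M$, and $\Delta'$ has total variation at most $16M$. Integration by parts gives

$$\int_{\{\Delta\le\epsilon\}}(\Delta')^2=\int_0^1\Delta'\,(\Delta\wedge\epsilon)'\le24M\epsilon.\tag{B.3}$$

By Rellich's theorem [Kat76, Section II.6], the eigenvalues and an orthonormal eigenbasis can be arranged in analytic branches. Discard the finitely many points at which nonidentical eigenvalue branches meet. At every other point, an eigenvalue $\beta$ with eigenprojection $P$ satisfies $PB'P=\beta'P$. Therefore

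$$(u+\mathrm i\tilde u)^\top B'(u+\mathrm i\tilde u)=\Delta'+2\mathrm i\,u^\top B'\tilde u,$$

and this vanishes if $\Delta=0$. At the remaining points of $\mathcal E$ we thus have $\Delta>0$, and either $|\Delta'|\ge\eta/2$ or $|u^\top B'\tilde u|\ge\eta/4$.

By (B.3), the first alternative holds on a set of measure at most $96M\epsilon/\eta^2$. Under the second, complete $u_j=u$ and $u_{j+1}=\tilde u$ to an eigenbasis. The second order perturbation formula gives

$$F_j''=\sum_{l\le j}u_l^\top B''u_l+2\sum_{l\le j<l'}\frac{(u_l^\top B'u_{l'})^2}{\beta_l-\beta_{l'}}\ge-M+\frac{\eta^2}{8\epsilon}.$$

This can hold only on a set of measure at most $24M\epsilon/\eta^2$. ∎

**Proof of Theorem 6.2** (Polynomial eigenvalue gaps).

**Step 1: Smoothing.** Fix $0<\gamma<\min\{1,\alpha-1\}$ and put $\delta=n^{-10/\gamma}$. We prove (6.4) with $n^{-\Gamma}=\delta^{1+\gamma}$.

Extend functions in $\mathbb H$ to $H^t(\mathbb R^d)\subset C_b^{1,\gamma}(\mathbb R^d)$ by a bounded linear operator. Let $h^\delta$ be the convolution of the extension of $h$ with the $N(0,\delta^2I)$ density. For $\|h\|_{\mathbb H}\le1$,

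$$\|h^\delta-h\|_\infty\le C\delta^{1+\gamma},\qquad\|\nabla h^\delta-\nabla h\|_\infty\le C\delta^\gamma,\qquad\|\nabla^2h^\delta\|_\infty\le C\delta^{\gamma-1}.\tag{B.4}$$

Let $\Phi(x)\in\mathbb H$ represent the functional $h\mapsto h^\delta(x)$. Since the mollifier is Gaussian, $\Phi$ is analytic. Define

$$B=\frac1n\big(\langle\Phi(X_i),\Phi(X_l)\rangle_{\mathbb H}\big)_{i,l\le n},$$

and denote its eigenvalues by $\beta_j$. By (B.4), $\|B-A\|\le C\delta^{1+\gamma}$.

Write $\partial_{i,r}$ for differentiation in the $r$-th coordinate of $X_i$. The matrices $\partial_{i,r}B$ and $\partial_{i,r}^2B$ have at most $2n$ nonzero entries, each bounded by $C\delta^{\gamma-1}/n$. Their trace norms are therefore at most $M=C\delta^{\gamma-1}$, for every design.

**Step 2: A small gap gives a large derivative.** Work on the events of Lemmas 6.1 and B.1. Suppose $\hat\lambda_j-\hat\lambda_{j+1}<\delta^{1+\gamma}$ for some $j\le\bar N$. Then

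$$\beta_j-\beta_{j+1}\le\epsilon:=C\delta^{1+\gamma},\qquad c\tau\le\beta_{j+1}\le\beta_j\le C.$$

For corresponding orthonormal eigenvectors $u,\tilde u$ of $B$, with coordinates $u_l,\tilde u_l$, put

$$h_1=\frac{\sum_lu_l\Phi(X_l)}{\beta_j\sqrt n},\qquad h_2=\frac{\sum_l\tilde u_l\Phi(X_l)}{\beta_{j+1}\sqrt n},\qquad h=h_1+\mathrm ih_2.$$

Then $h^\delta(X_i)=\sqrt n(u_i+\mathrm i\tilde u_i)$ and $\|h\|_{\mathbb H}^2=\beta_j^{-1}+\beta_{j+1}^{-1}\le C_0/\tau\le n^2$. In particular, $\|h^\delta\|_n^2=2$ and $\sum_ih^\delta(X_i)^2=0$. By (B.4), $h$ satisfies the hypotheses of Lemma B.1. Thus $|h(X_i)\partial_rh(X_i)|\ge n^{-2}/\sqrt d$ for some $i$ and $r$.

Differentiating the entries of $B$ and using (B.4) gives

$$\begin{aligned}(u+\mathrm i\tilde u)^\top(\partial_{i,r}B)(u+\mathrm i\tilde u)&=\frac2n\,h^\delta(X_i)\,\partial_r\big(\beta_jh_1^\delta+\mathrm i\beta_{j+1}h_2^\delta\big)(X_i)\\&=\frac{2\beta_j}{n}\,h(X_i)\,\partial_rh(X_i)+O(n^{-9}).\end{aligned}$$

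Since $\beta_j\ge n^{-2}$, the modulus of this expression is at least $\eta:=n^{-6}$.

**Step 3: Union bound.** For fixed $j,i,r$, consider the closed set of all designs for which $\beta_j-\beta_{j+1}\le\epsilon$ and the left side above has modulus at least $\eta$ for some choice of $u,\tilde u$. Lemma B.2 bounds the length of each section of this set in the coordinate $(i,r)$. By Fubini's theorem and (Des), its probability is at most

$$CM\epsilon/\eta^2\le C\delta^{2\gamma}n^{12}=Cn^{-8}.$$

There are at most $dn^2$ triples $(j,i,r)$, which completes the proof. ∎

**Proof of Lemma 6.3** (Wavelet spectrum). Choose $\ell_1$ with $2^{\ell_1d}\asymp\sqrt N$. The levels $\ell\ge\ell_1$ span a closed subspace of $\mathbb H$ of codimension $r_0\asymp\sqrt N$. For $h=\sum h_{\ell k}\psi_{\ell k}$ in this subspace,

$$\|h\|_G^2-\sum_{\ell,k}g(\zeta_{\ell k})h_{\ell k}^2=\Big\langle h,\sum_{\ell,k}h_{\ell k}\big(g-g(\zeta_{\ell k})\big)\psi_{\ell k}\Big\rangle_{L^2}.$$

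The supports within a level have bounded overlap, and $g$ is Lipschitz. Level $\ell$ of the last sum therefore has $L^2$-norm at most $C2^{-\ell}\|h\|_2$. Summing over $\ell\ge\ell_1$ shows that the two quadratic forms on the left agree on the subspace up to a factor $1+O(2^{-\ell_1})=1+o(w)$.

Relative to $\|\cdot\|_{\mathbb H}^2$, the second form has as eigenvalues the ordered model values $\lambda_j^\circ\asymp j^{-s}$. Interlacing and (6.3) give, uniformly in $j\le\bar N$,

$$\hat\lambda_{j+r_0}\le(1+o(w))\lambda_j^\circ,\qquad\lambda_{j+r_0}^\circ\le(1+o(w))\hat\lambda_j.\tag{B.5}$$

If one of the two sequences lies in $I$ for $j_1\le j\le j_2$, then the other lies in $I^+$ for $j_1+r_0\le j\le j_2-r_0$. Both inequalities follow. ∎

**Proof of Proposition 6.4** (Reduction to the Krylov space).

**Step 1: Covariance eigenvalues.** Let $S:\mathbb H\to\mathbb R^n$ be evaluation at the design, so that $K=SS^*$. Put $W=I-S^*C_mS$. Then $0\le W\le I$ and $k_m(x,x')=\langle k(\cdot,x),Wk(\cdot,x')\rangle_{\mathbb H}$.

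The $\nu_j$ are the eigenvalues of $W^{1/2}\Sigma W^{1/2}$. The nonzero eigenvalues $\hat\nu_j$ of the matrix (2.2) are those of $W^{1/2}\hat\Sigma W^{1/2}$. Since $I-W$ has rank at most $m$, the min-max principle and (6.2) give

$$\lambda_{j+m}\le\nu_j\le\lambda_j,\qquad|\hat\nu_j-\nu_j|\le n^{-\kappa}(\nu_j+\tau).\tag{B.6}$$

**Step 2: The variance in (a).** The sum $\sum_{j>J}\hat\lambda_j$ is at most the trace of $\hat\Sigma$ on the orthogonal complement of the first $J$ eigenvectors of $\Sigma$. Its expectation is therefore at most $\sum_{j>J}\lambda_j\lesssim J^{1-s}$. The same argument with $N$ in place of $J$ gives

$$\frac{\sigma^2}n\operatorname{tr}(KK_\sigma^{-1})\le\frac{\sigma^2N}n+\sum_{j>N}\hat\lambda_j=O_P(N^{1-s}).\tag{B.7}$$

The eigenvalues of $D^2$ are $\hat\lambda_j^2/(\hat\lambda_j+\sigma^2/n)\le\hat\lambda_j$. Under the hypothesis of (a), the second term of (2.2) thus has trace at most $n^{-2}\operatorname{tr}A+\sum_{j>J}\hat\lambda_j=O_P(J^{1-s})$. By (B.6),

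$$\sum_j\nu_j\le2\sum_{j\le N}\hat\nu_j+N\tau+\sum_{j>N}\lambda_j=O_P(J^{1-s}).$$

**Step 3: The mean in (a).** Truncate the Fourier transform of an extension of $f_0$ at frequency $N^{1/d}$. This gives a deterministic $h_n\in\mathbb H$ with

$$\|h_n-f_0\|_G^2+n^{-1}\|h_n\|_{\mathbb H}^2\lesssim N^{1-s}.$$

Put $\|h\|_*^2=\|h\|_n^2+\sigma^2n^{-1}\|h\|_{\mathbb H}^2$. On $\Omega_n$, we have $\|h\|_G^2\le2\|h\|_*^2$.

The exact posterior mean is $\hat f=\bar f+e$, where $\bar f=S^*K_\sigma^{-1}(f_0(X_i))_{i\le n}$ and $e=S^*K_\sigma^{-1}\varepsilon$. The function $\bar f$ minimizes $\|h-f_0\|_n^2+\sigma^2n^{-1}\|h\|_{\mathbb H}^2$. Expanding this quadratic around its minimizer gives

$$\|\bar f-h_n\|_*^2\le\|h_n-f_0\|_n^2+\sigma^2n^{-1}\|h_n\|_{\mathbb H}^2=O_P(N^{1-s}).$$

Moreover, $\mathbb E(\|e\|_*^2\mid X)$ equals the left side of (B.7). Hence $\|\hat f-f_0\|_G^2=O_P(N^{1-s})$.

To compare $\hat f_m$ with $\hat f$, let $z_j=n\hat\lambda_j+\sigma^2$ and $M=N\wedge\lfloor m/2\rfloor\asymp N$. Then $z_{M+1}\le C$ on $\Omega_n$. The polynomial

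$$p(z)=(1-z/z_{M+1})^M\prod_{j\le M}(1-z/z_j)$$

has degree at most $m$, satisfies $p(0)=1$, and is bounded by $e^{-cN}$ on the spectrum of $K_\sigma$. The vector $C_mY$ is the $K_\sigma$-orthogonal projection of $K_\sigma^{-1}Y$ onto $\mathcal K_m$, and $(I-p(K_\sigma))K_\sigma^{-1}Y\in\mathcal K_m$. Therefore

$$\|\hat f_m-\hat f\|_{\mathbb H}\le\big\|K_\sigma^{1/2}(C_m-K_\sigma^{-1})Y\big\|\le e^{-cN}\|Y\|/\sigma.$$

Together with Step 2, this shows that

$$\int\|f-f_0\|_G^2\,d\Psi_m(f)=\|\hat f_m-f_0\|_G^2+\sum_j\nu_j=O_P(J^{1-s}).$$

Since $s-1=2\alpha/d$, Markov's inequality proves (a).

**Step 4: Proof of (b).** Fix data in $\Omega_n$. Let $F,F'$ be independent draws from $\Psi_m$, and put $Z=F-F'$. For every $f_*$ and $r>0$,

$$\Psi_m\{d_H(\cdot,f_*)\le r\}^2\le\mathbb P\{d_H(F,F')\le2r\}\le\mathbb P\Big\{\int(Z^2\wedge1)\,dG\le Cr^2\Big\}.$$

The process $Z$ is centered Gaussian. Since $W\le I$ and $\mathbb H$ embeds in $C^1$, we have $\mathbb E(Z(x)-Z(x'))^2\le C|x-x'|^2$. By Kolmogorov's criterion, its $1/2$-Hölder seminorm $[Z]$ has expectation at most $C$, uniformly in the data.

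If $\|Z\|_\infty>1$, then $|Z|\ge1/2$ within distance $(2[Z])^{-2}$ of some point, so $\int(Z^2\wedge1)\,dG\ge c(1+[Z])^{-2d}$. The last probability is consequently at most

$$\mathbb P\{\|Z\|_G^2\le Cr^2\}+\mathbb P\{1+[Z]\ge cr^{-1/d}\}.$$

Take $r=c'J^{-\alpha/d}$. The second term tends to zero because $r\to0$. The variable $\|Z\|_G^2$ dominates $2\nu_J\chi_J^2$, and $J\nu_J\gtrsim J^{-2\alpha/d}$. For small $c'$, the first term also tends to zero.

**Step 5: Proof of (c).** If $J\ge m$, then (B.6) gives $\nu_J\ge\lambda_{2J}\gtrsim J^{-s}$. In the other two cases it suffices, by (B.6), to show $\hat\nu_J\gtrsim J^{-s}$.

If $J=N$, the first term of (2.2) has $N$-th eigenvalue $\sigma^2\hat\lambda_N/(n\hat\lambda_N+\sigma^2)\asymp N^{-s}$, which is enough.

Finally, let $U$ be the subspace in (c). On $\operatorname{span}\{\hat u_j:j\le CJ\}$, the matrix $D$ is invertible and $D^2\ge cJ^{-s}I$, because $J\le N$. For $x=D^{-1}u$ with $u\in U$,

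$$x^\top D(I-Q_m)Dx\ge\tfrac34\|u\|^2\ge cJ^{-s}\|x\|^2.$$

These vectors form a space of dimension $J$, so the min-max principle gives the claim. ∎

## Appendix C. Proofs for the examples

**Proof of Corollary 5.1** (A series prior attaining the worst case). On each wavelet level, choose an orthogonal $n_\ell\times n_\ell$ matrix $O_\ell$ with entries bounded by $\sqrt{2/n_\ell}$, for instance the discrete cosine matrix. The functions

$$\phi_{\ell k}=\sum_{k'}O_\ell(k,k')\psi_{\ell k'}$$

form an orthonormal basis. They are uniformly bounded, since (Wav) gives $\sum_k|\psi_{\ell k}|\le C2^{\ell d/2}$.

Let $\tilde g$ be the plateau density from Section 5.1. Give $\phi_{\ell k}$ the prior variance

$$\lambda_{\ell k}=a_\ell\big(\tilde g(\zeta_{\ell k})+2^{-\ell}\theta_{\ell k}\big),$$

where the $\theta_{\ell k}\in[0,1]$ are chosen successively so that all variances are distinct. Under uniform design, these variances are the population eigenvalues. Since $\lambda_{\ell k}\asymp a_\ell$ and the rotations preserve levels, (Sob) holds.

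On the levels $\ell\ge\ell_1$, the variances agree with the model values of $\tilde g$ up to a factor $1+o(w)$. Thus (B.5), and hence Lemma 6.3, holds with these model values. The plateau lower bound uses the wavelet structure only through that lemma, so its proof applies unchanged. Theorem 4.1 supplies the upper bound. ∎
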